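# A complete asymptotic expansion for the distribution of b-adic diaphonies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the distribution of the scaled b-adic diaphony of $N$ independent uniform points in $[0,1)^d$, for fixed $b\ge2$ and $d\ge1$. Its Kolmogorov distance from the limiting weighted sum of chi-squared variables is known to be $O(N^{-1})$. We give an expansion that holds to every order in total variation. It yields a formula for the distribution function with remainder $O(N^{-4})$, containing three Edgeworth corrections and one discontinuous arithmetic term. The Edgeworth part alone has an error of exact order $N^{-3}(\ln N)^{1-d}$, and no continuous approximation achieves a smaller order. Finally, we identify the limit of $N$ times the Kolmogorov distance and determine its dependence on $b$ and $d$ up to absolute constants.

## 1. Introduction

The b-adic diaphony $F_{b,N}$ measures, through Walsh functions, how far a set of $N$ points is from being equidistributed in $[0,1)^d$. It is an analogue of Zinterhof's diaphony [18], introduced in [11] for $b=2$ and in [9] for general $b$.

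For independent uniform points, $NF_{b,N}^2$ converges in distribution to a weighted sum of chi-squared variables (see [14, 17]). Let $G$ be the limiting distribution function. The main theorem of Seri [17, Theorem 3.1] identifies the weights and gives the bound
$$\sup_x\left|\mathbb P\{NF_{b,N}^2\le x\}-G(x)\right|\le \frac{e^{c_0+c_1(b+1)^{d/2}}(1.256(b+1))^d}{N}.\tag{1.1}$$
The simulations in [17] suggest that the order in $N$ is correct and that the growth in $b$ is not.

The bound (1.1) comes from the theorem of Bentkus and Götze [1] on degenerate U-statistics. Related rates are in [7] for quadratic forms and in [15] under weaker moment assumptions. General expansions with much smaller remainders, such as those in [4, 8], require smoothness or Cramér-type conditions. Corrections in powers of $1/N$ to the generating functions of quadratic discrepancies were computed by diagram methods in [10, 12]. The b-adic diaphony, however, has a distribution that is discrete without being carried by a lattice. Götze and van Zwet [6] showed on a different example that such distributions can have expansions of an unusual form.

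Our purpose is to replace (1.1), for fixed $b$ and $d$, by a complete expansion. We approximate the probabilities of the individual values of the statistic with a total error smaller than any prescribed power of $1/N$. We then deduce that the Edgeworth series is valid up to an error of exact order $N^{-3}(\ln N)^{1-d}$, and we compute the term responsible for this error. To our knowledge these results are new.

The proof uses several classical ideas. The finite-difference form of the expansion is due to Bergström [2] (see [16] for Hilbert spaces), and the sawtooth correction to Esseen [3]. We use Götze's symmetrization [4] and his device of differentiating with respect to weights attached to the observations [5]. The sum over graphs is a Mayer expansion, as in statistical mechanics. The additional step is to expand the size of the statistic and the fractional part of a rescaled version simultaneously. The first behaves like a Gaussian quadratic form, and the second like a sum of $\binom N2$ independent variables.

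Section 2 fixes the notation and Section 3 states the main theorem. Section 4 concerns the sharp asymptotic constant in (1.1), and Section 5 applies the results to p-values. Conclusions are in Section 6 and all proofs in Section 7.

## 2. Mathematical preliminaries and definitions

Throughout, $\mathbf x_1,\mathbf x_2,\dots$ are independent and uniform on $[0,1)^d$, $N$ is large, and $L=\ln N$. The constants $c,C>0$, and those implied by $O$ and $\asymp$, may depend on $b$, $d$ and the order of the expansion, unless they are called absolute.

We write $e(v)=e^{2\pi\mathrm iv}$ and $s(v)=\frac12-(v-\lfloor v\rfloor)$. For a signed measure $\omega$ on a countable subset of $\mathbb R$ or $\mathbb R/\mathbb Z$, put $\|\omega\|=\sum_y|\omega(y)|$ and $\hat\omega(\theta)=\sum_ye(\theta y)\omega(y)$, with $\theta\in\mathbb Z$ in the second case. For $\gamma$ in the Schwartz space $\mathcal S$, put $\hat\gamma(t)=\int e^{\mathrm itx}\gamma(x)\,dx$.

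Let $\mathrm{wal}_{\mathbf k}$ be the Walsh functions in base $b$, where $\mathbf k$ always ranges over $\mathbb N_0^d\setminus\{\mathbf 0\}$. Set $r_b(0)=1$, $r_b(k)=b^{-2a}$ for $b^a\le k<b^{a+1}$, and
$$\mu_{\mathbf k}=\frac{\prod_jr_b(k_j)}{(b+1)^d-1},\qquad h(\mathbf x,\mathbf y)=\sum_{\mathbf k}\mu_{\mathbf k}\mathrm{wal}_{\mathbf k}(\mathbf x)\overline{\mathrm{wal}_{\mathbf k}(\mathbf y)}.$$
The weights $\mu_{\mathbf k}$ sum to one.

**Definition 2.1.** The *scaled b-adic diaphony* is $V_N=NF_{b,N}^2=N^{-1}\sum_{i,l\le N}h(\mathbf x_i,\mathbf x_l)$.

We need two representations of $V_N$. For the first, regard complex $\ell^2$ as a real Hilbert space with norm $|\cdot|$, and put $Y_i=(\sqrt{\mu_{\mathbf k}}\,\mathrm{wal}_{\mathbf k}(\mathbf x_i))_{\mathbf k}$. Then
$$\mathbb EY_i=0,\qquad|Y_i|=1,\qquad V_N=\big|N^{-1/2}(Y_1+\dots+Y_N)\big|^2.$$
The covariance operator $\Sigma$ of $Y_1$ has the same nonzero eigenvalues as the kernel $h$, namely the $\mu_{\mathbf k}$. Let $Z,Z_1,Z_2,\dots$ be independent centered Gaussian vectors with covariance $\Sigma$, independent of the sample. The variable $|Z|^2$ has distribution function $G$ and characteristic function $\psi(t)=\prod_{\mathbf k}(1-2\mathrm it\mu_{\mathbf k})^{-1/2}$.

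For the second, let $g(x,y)$ be the number of initial b-adic digits shared by $x$ and $y$. Put
$$u(g)=\sum_{a=1}^gb^{-a},\qquad K(\mathbf x,\mathbf y)=\prod_{j=1}^du(g(x_j,y_j)),\qquad T_n=\sum_{i<l\le n}K(\mathbf x_i,\mathbf x_l).$$
Note that $0\le K\le1$. The identity $\sum_{k<b^a}\mathrm{wal}_k(x)\overline{\mathrm{wal}_k(y)}=b^a1\{g(x,y)\ge a\}$ gives $h=((b^2-1)^dK-1)/((b+1)^d-1)$. Hence $V_N=x$ if and only if $T_N=y$, where
$$y=y_0+\frac{Nx}{\kappa},\qquad\kappa=\frac{2(b^2-1)^d}{(b+1)^d-1},\qquad y_0=\binom N2(b^2-1)^{-d}-\frac N\kappa.\tag{2.1}$$
From now on, $x$ and $y$ are always related by (2.1).

Almost surely, $T_N$ belongs to $\mathbb A=\bigcup_{m\ge0}b^{-m}\mathbb Z$. The *level* of $z\in\mathbb A$ is the least $m\ge0$ with $b^mz\in\mathbb Z$. Let $\xi,\xi_1,\xi_2,\dots$ be independent copies of $K(\mathbf x_1,\mathbf x_2)$, independent of everything else. We interpolate between the statistic and a simpler model by keeping only $n$ sample points.

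**Definition 2.2.** For $0\le n\le N$, let
$$V^{(n)}=\Big|N^{-1/2}\sum_{i\le n}Y_i+\sqrt{1-n/N}\,Z\Big|^2,\qquad T^{(n)}=T_n+\sum_{i\le\binom N2-\binom n2}\xi_i.$$
For fixed $n$, let $\gamma_n\in\mathcal S$ be the conditional density of $V^{(n)}$ given the sample (see Lemma 7.2). For $y\in\mathbb A$, put
$$\nu_n(y)=\frac\kappa N\,\mathbb E\big[\gamma_n(x)1\{T^{(n)}-y\in\mathbb Z\}\big],\qquad B_j=\binom Nj\sum_{n=0}^j(-1)^{j-n}\binom jn\nu_n.$$

Thus $B_j$ involves only $j$ sample points, a Gaussian vector and a sum of independent variables.

## 3. Asymptotic properties

The discontinuous part of the distribution function is described by the 1-periodic function
$$\Omega_N(y)=\mathbb E\,s\big(y-\xi_1-\dots-\xi_{\binom N2}\big).$$

**Theorem 3.1.** *Fix integers $b\ge2$ and $d\ge1$, and let the sample be independent and uniform on $[0,1)^d$.*

(i) *For all fixed integers $j,r\ge0$, we have $\|B_j\|=O(N^{-\lceil j/3\rceil})$ and*
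$$\sum_{y\in\mathbb A}\Big|\mathbb P\{V_N=x\}-\sum_{j=0}^{3r}B_j(y)\Big|=O(N^{-r-1}).$$

(ii) *There are $G_1,G_2,G_3\in\mathcal S$, not depending on $N$, such that, with $E_N=G+N^{-1}G_1+N^{-2}G_2+N^{-3}G_3$,*
$$\mathbb P\{V_N\le x\}=E_N(x)+\frac\kappa NG'(x)\,\Omega_N(y)+O(N^{-4})$$
*uniformly in $x\in\mathbb R$.*

(iii) *Each of the quantities*
$$\sup_x|\mathbb P\{V_N\le x\}-E_N(x)|,\qquad\inf_{H\text{ continuous}}\ \sup_x|\mathbb P\{V_N\le x\}-H(x)|,$$
$$\max_x\mathbb P\{V_N=x\},\qquad N^{-1}\|\Omega_N\|_\infty$$
*is of exact order $N^{-3}(\ln N)^{1-d}$.*

*Remark 3.2.* (a) The case $r=0$ of (i) is a local limit theorem in total variation:
$$\sum_{y\in\mathbb A}\Big|\mathbb P\{V_N=x\}-\frac\kappa NG'(x)\,\mathbb P\{T^{(0)}-y\in\mathbb Z\}\Big|=O(N^{-1}).$$

(b) The function $H$ in (iii) may depend on $N$. The obstruction is that the highest level among the $\binom N2$ summands of $T_N$ is typically about $\log_b(N^2L^{d-1})$. With substantial probability, $V_N$ therefore lies on a grid of mesh comparable to $N^{-3}L^{1-d}$.

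(c) The functions $G_l$ are determined by (7.11) below. The constants in Theorem 3.1 are not claimed to be uniform in $b$ and $d$.

## 4. Accuracy of the asymptotic distribution

By Theorem 3.1, the error made in using $G$ is governed by $G_1$. Let $\oplus$ denote digitwise addition modulo $b$, and put $\zeta_{\mathbf k}=2\mathrm it\mu_{\mathbf k}/(1-2\mathrm it\mu_{\mathbf k})$. Define $\vartheta_b=M_3/M_2^{3/2}$, where
$$M_2=\frac{(b+1)(b^2+1)}{b^2+b+1},\qquad M_3=\frac{(b+1)^2(b^4-b^3+3b^2-b+1)}{(b^2+1)(b^2+b+1)}.$$

**Theorem 4.1.** *The Fourier transform of $G_1'$ is*
$$\psi_1(t)=\psi(t)\Big(\frac1{12}\sum_{\mathbf k\oplus\mathbf k'\oplus\mathbf k''=\mathbf 0}\zeta_{\mathbf k}\zeta_{\mathbf k'}\zeta_{\mathbf k''}-\frac14\sum_{\mathbf k}\zeta_{\mathbf k}^2\Big).\tag{4.1}$$
*There are absolute constants $c,C>0$ such that, for all $b\ge2$ and $d\ge1$,*
$$c\,\vartheta_b^d\le\lim_{N\to\infty}N\sup_x|\mathbb P\{V_N\le x\}-G(x)|=\|G_1\|_\infty\le C\,\vartheta_b^d.$$

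*Remark 4.2.* (a) We have $\vartheta_2=1.557\ldots$ and $\vartheta_b\sim\sqrt b$ as $b\to\infty$. So the order $N^{-1}$ in (1.1) is exact, while the asymptotic constant is singly rather than doubly exponential in $d$.

(b) Formula (4.1) is the Walsh counterpart of the first-order corrections computed in [10, 12].

## 5. An application

A test of uniformity based on $G$ reports the p-value $1-G(V_N)$. The correction below attains the best order of accuracy available without randomization.

**Corollary 5.1.** *Under the assumptions of Theorem 3.1, let $\mathfrak p$ be $1-E_N(V_N)$, truncated to $[0,1]$. Then*
$$\sup_{0\le\alpha\le1}|\mathbb P\{\mathfrak p\le\alpha\}-\alpha|\le CN^{-3}(\ln N)^{1-d}.$$
*For every $[0,1]$-valued function $\mathfrak p$ of $V_N$, this supremum is at least $cN^{-3}(\ln N)^{1-d}$.*

## 6. Conclusions

For fixed base and dimension, the law of the b-adic diaphony of a uniform sample has an expansion of every order in total variation. Three smooth corrections reduce the Kolmogorov error from order $N^{-1}$ to order $N^{-3}(\ln N)^{1-d}$. Further progress requires a discontinuous term, which we have identified. We have not treated the regime in which $b$ or $d$ grows with $N$.

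## 7. Proofs

We first record some properties of $K$. For every fixed $\mathbf x$, the numbers $g(x_j,x_{1,j})$ are independent and equal $a\ge0$ with probability $(1-1/b)b^{-a}$. So $K(\mathbf x,\mathbf x_1)$ has the law of $\xi$ for every $\mathbf x$. Write $K_{\mathsf e}=K(\mathbf x_i,\mathbf x_l)$ for an edge $\mathsf e=\{i,l\}$. Removing leaves one at a time shows that *the variables $K_{\mathsf e}$ along a forest are independent*. For a graph $\Gamma$, let $|\Gamma|$ be its number of edges and $f=f(\Gamma)$ the number of edges of a maximal forest in it.

We have $\mathbb P\{\xi=0\}=1-b^{-d}\ge\frac12$. If $g_1,\dots,g_d\ge1$ have sum $m$, then $b^m\prod_ju(g_j)$ is an integer congruent to $1$ modulo $b$, so the product has level $m$. Thus $\xi$ has level $m\ge d$ with probability $q_m=\binom{m-1}{d-1}(1-1/b)^db^{-m}$. The probability $p_m$ that its level exceeds $m\ge0$ satisfies
$$p_m\asymp(m+1)^{d-1}b^{-m}\asymp q_{\max(m+1,d)}.\tag{7.1}$$

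Let $m_*$ be the least $m$ with $N^2p_m\le\frac12$, and let $m_1$ be the largest $m$ with $b^m\le N^2/L^2$. Then
$$N^2p_{m_*}\asymp1,\qquad b^{m_*}\asymp N^2L^{d-1},\qquad N^2p_{m_1}\asymp L^{d+1}.\tag{7.2}$$
Let $\Pi$ be the law of $\xi$ modulo 1, and $U_m$ the uniform law on $b^{-m}\mathbb Z/\mathbb Z$.

**Lemma 7.1.** (a) *For all $n,m\ge0$, we have $\|\Pi^{*n}*(U_m-U_{m+1})\|\le Ce^{-cnp_m}$. Also, $|\hat\Pi(k)|^n\le Ce^{-cnp_m}$ for every integer $k\notin b^m\mathbb Z$.*

(b) *For a fixed graph $\Gamma$ on sample indices, let $\omega_\Gamma$ be the convolution of $\Pi^{*(\binom N2-|\Gamma|)}$ with all the measures $\delta_{K_{\mathsf e}}-\Pi$, $\mathsf e\in\Gamma$. Then*
$$\mathbb E\|\omega_\Gamma\|\le CN^{-2f},\qquad\mathbb E\|s*\omega_\Gamma\|_\infty\le CN^{-2f}b^{-m_*}.$$

*Proof.* (a) Put $m'=\max(m+1,d)$, $q=q_{m'}$ and $\alpha=\frac12(\delta_0+\delta_{b^{-m'}})$. Every value of $\xi$ of level $m'$ is congruent to $b^{-m'}$ modulo $b^{-m}\mathbb Z$. Therefore
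$$\Pi*U_m=(2q\alpha+(1-2q)\alpha')*U_m$$
for some probability measure $\alpha'$. The measure $\alpha$ drives a lazy walk on the cyclic group $b^{-m'}\mathbb Z/b^{-m}\mathbb Z$, of order at most $b^d$. Hence $\|\alpha^{*i}*U_m-U_{m'}\|\le C(1-c)^i$.

Convolution with $U_m$ fixes $U_m-U_{m+1}$, and convolution with $U_{m'}$ annihilates it. The binomial theorem now bounds the norm in (a) by $C(1-2cq)^n$, and we apply (7.1). For the second assertion, apply the first at the largest $m''$ such that $b^{m''}$ divides $k$, and use $p_{m''}\ge p_m$.

(b) Put $D_m=U_m-U_{m+1}$ for $m<m_*$, and $D_{m_*}=U_{m_*}$. These measures sum to $\delta_0$ and satisfy $D_m*U_m=D_m$. In $\omega_\Gamma*D_m$ we may thus convolve each edge factor with $U_m$. The resulting factor has norm at most $2$, and at most $2p_m$ when $K_{\mathsf e}$ has level at most $m$. Its expected norm is therefore at most $4p_m$. Independence along a forest, together with (a), gives
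$$\mathbb E\|\omega_\Gamma*D_m\|\le Cp_m^fe^{-cN^2p_m}\le CN^{-2f}(N^2p_m)^{-4}\le CN^{-2f}b^{-2(m_*-m)}.$$
For $m=m_*$ the first step uses (7.2) in place of (a). The last step uses $p_m/p_{m_*}\ge cb^{(m_*-m)/2}$.

Summing over $m$ proves the first bound. Since $(s*U_m)(v)=b^{-m}s(b^mv)$, we have $\|s*\omega_\Gamma*D_m\|_\infty\le b^{-m}\|\omega_\Gamma*D_m\|$. Summing again proves the second. ∎

**Lemma 7.2.** *Fix $j\ge1$. For $S\subset\{1,\dots,j\}$ and $0\le z\le1/(2j)$, let*
$$\Psi_S(z,t)=\mathbb E_Z\exp\Big(\mathrm it\Big|\sqrt z\sum_{i\in S}Y_i+\sqrt{1-|S|z}\,Z\Big|^2\Big).$$
*This function is smooth. It and each of its partial derivatives are $O(e^{-c\sqrt{|t|}})$, uniformly in $z$ and in the sample. In particular, for fixed $n$, the densities $\gamma_n$ lie in a bounded subset of $\mathcal S$.*

*Proof.* Define the bilinear form $Q_\rho(v,v')=2\mathrm it\langle v,(1-2\mathrm i\rho t\Sigma)^{-1}v'\rangle$. Gaussian integration in an eigenbasis of $\Sigma$ gives
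$$\mathbb Ee^{\mathrm it|v+\sqrt\rho Z|^2}=\psi(\rho t)e^{Q_\rho(v,v)/2},\qquad\operatorname{Re}Q_\rho(v,v)\le0.\tag{7.3}$$
So $\Psi_S=\psi(\rho t)e^{zQ_\rho(v,v)/2}$, with $\rho=1-|S|z\ge\frac12$ and $|v|\le j$. Since $|1-2\mathrm i\rho t\mu_{\mathbf k}|\ge1$ and $\sum\mu_{\mathbf k}=1$, all derivatives of $\log\Psi_S$ grow at most polynomially in $t$.

For large $|t|$, at least $c\sqrt{|t|}$ indices $\mathbf k=(k,0,\dots,0)$ satisfy $\mu_{\mathbf k}\ge1/|t|$. Hence $|\psi(\rho t)|\le Ce^{-c\sqrt{|t|}}$. ∎

For $\gamma\in\mathcal S$ and a finite signed measure $\omega$ on $\mathbb A/\mathbb Z$, define a measure on $\mathbb A$ by $[\gamma,\omega](y)=\frac\kappa N\gamma(x)\,\omega(y+\mathbb Z)$.

**Lemma 7.3.** *Uniformly for $\gamma$ in a bounded subset of $\mathcal S$, we have $\|[\gamma,\omega]\|\le C\|\omega\|$ and*
$$[\gamma,\omega]\big((-\infty,y]\big)=\hat\omega(0)\int_{-\infty}^x\gamma+\frac\kappa N\gamma(x)(s*\omega)(y)+O\big(N^{-2}\|s*\omega\|_\infty\big).$$
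*The Fourier transform of $[\gamma,\omega]$ at $\theta$ is $\sum_{k\in\mathbb Z}e((\theta-k)y_0)\,\hat\omega(k)\,\hat\gamma(t_k)$, where $t_k=2\pi N(\theta-k)/\kappa$.*

*Proof.* Put $\tilde\gamma(y)=\frac\kappa N\gamma(x)$. The sum of $|\tilde\gamma|$ over any coset of $\mathbb Z$ is bounded, which gives the norm estimate. Poisson summation on each coset gives the Fourier transform.

Counting measure on $z+\mathbb Z$ equals $dv+ds(v-z)$. Integration by parts thus gives the displayed formula, with remainder $-\int_{-\infty}^y\tilde\gamma'\,(s*\omega)$. The function $s*\omega$ is 1-periodic with mean zero, so it has a primitive bounded by $\|s*\omega\|_\infty$. A second integration by parts completes the proof, because $\|\tilde\gamma'\|_\infty+\|\tilde\gamma''\|_1=O(N^{-2})$. ∎

The next lemma locates the frequencies at which the characteristic function of $T_N$ can be non-negligible.

**Lemma 7.4.** *If $\theta\in\mathbb R$ and $\operatorname{dist}(\theta,b^{m_1}\mathbb Z)>L^{2d+5}/N$, then $|\mathbb Ee(\theta T_N)|\le e^{-cL^2}$.*

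*Proof. Step 1: symmetrization.* For a real random variable $W$, put $D(W)=\|e(W)-1\|_{L^2}$. Then $D(W\pm W')\le D(W)+D(W')$. Let $\mathcal G$ be generated by coordinates $2,\dots,d$ of all the points, and put
$$\phi_{n'}(\eta)=\mathbb E\big|\mathbb E[e(\eta T_{n'})\mid\mathcal G]\big|.$$
Obtain $\mathbf x_i'$ from $\mathbf x_i$ by resampling the first coordinate, and set
$$W_n=\sum_{i\le n<l\le2n}\big(K(\mathbf x_i,\mathbf x_l)-K(\mathbf x_i',\mathbf x_l)-K(\mathbf x_i,\mathbf x_l')+K(\mathbf x_i',\mathbf x_l')\big).$$

If $n'\ge2n$, then $W_n$ is an alternating sum of four versions of $T_{n'}$, obtained by priming neither, one or both of the two blocks of indices. Let $T''$ be a further version, with all first coordinates new. Each of the four versions $T$ is, given $\mathcal G$, an independent copy of $T''$. Hence
$$D(\eta(T-T''))^2=2-2\,\mathbb E\big|\mathbb E[e(\eta T_{n'})\mid\mathcal G]\big|^2\le4(1-\phi_{n'}(\eta)).$$
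It follows that $\phi_{n'}(\eta)\le1-D(\eta W_n)^2/64$ for $n'\ge2n$.

Cut the cube into $b^m$ strips $I$ according to the first $m$ digits of the first coordinate, and let $N_I$ count the points in $I$. For $g\ge m$ we have $u(g)=u(m)+b^{-m}u(g-m)$. Therefore $T_N=T'+b^{-m}\sum_IT_I$. Here $T'$ is determined by $\mathcal G$ and the allocation to strips, and $T_I$ is the statistic of the points of $I$ after rescaling $I$ to the cube. Given the allocation, the rescaled samples are independent and uniform. Thus
$$|\mathbb Ee(\theta T_N)|\le\mathbb E\prod_I\phi_{N_I}(\theta b^{-m}).$$

Multinomial counts are negatively associated [13], so $\mathbb E\prod_IF(N_I)\le\prod_I\mathbb EF(N_I)$ for every nonnegative nonincreasing $F$. Taking $F(n')=1-1\{n'\ge2n\}D(\theta b^{-m}W_n)^2/64$ gives
$$|\mathbb Ee(\theta T_N)|\le\exp\Big(-\tfrac1{64}\,b^m\,\mathbb P\{\mathrm{Bin}(N,b^{-m})\ge2n\}\,D(\theta b^{-m}W_n)^2\Big).\tag{7.4}$$

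*Step 2: blocks of size one.* The event $W_1=b^{-d-1}$ has positive probability. It occurs when the first coordinates of $\mathbf x_1,\mathbf x_2,\mathbf x_2',\mathbf x_1'$ begin with the digits $000$, $001$, $01$, $1$ respectively, and $g(x_{1,j},x_{2,j})=1$ for $j\ge2$. Hence $D(\eta W_1)\ge c\operatorname{dist}(\eta b^{-d-1},\mathbb Z)$.

Let $m_0$ be the largest integer with $b^{m_0}\le L^2$. For $m_0\le m\le m_1$,
$$b^m\,\mathbb P\{\mathrm{Bin}(N,b^{-m})\ge2\}\ge c\min(b^m,N^2b^{-m})\ge cL^2.$$
So (7.4) proves the lemma unless $\operatorname{dist}(\theta b^{-m-d-1},\mathbb Z)<1/(2b)$ for all these $m$. In that case write $\theta b^{-m_1-d-1}=l+\delta$, with $l\in\mathbb Z$ and $|\delta|<1/(2b)$. Induction on $i$ gives $|b^i\delta|<1/(2b)$ for $i\le m_1-m_0$. We may therefore assume
$$\theta=k+\beta,\qquad k\in b^{m_1}\mathbb Z,\qquad L^{2d+5}/N<|\beta|\le CL^2.$$

*Step 3: large blocks.* Let $m$ be the largest integer with $b^m\le L^{d+2}$, and put $n=\lfloor\varepsilon b^m/|\beta|\rfloor$ for a small fixed $\varepsilon\in(0,1)$. Then $1\le n\le Nb^{-m}/L$, so the binomial probability in (7.4) is at least $\frac12$.

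Each summand of $W_n$ is bounded and changes sign when $\mathbf x_i,\mathbf x_i'$ or $\mathbf x_l,\mathbf x_l'$ are exchanged. A product of summands thus has mean zero unless every index in it is repeated. This gives $\mathbb EW_n^2=n^2\mathbb EW_1^2$ and $\mathbb EW_n^4\le Cn^4$. From $2-2\cos v\ge v^2-v^4/12$ we obtain
$$D(\beta b^{-m}W_n)^2\ge c\varepsilon^2-C\varepsilon^4,$$
which is a positive constant for small $\varepsilon$.

On the other hand, $kb^{-m}W_n$ is an integer unless one of the $4n^2$ values of $K$ has level above $m_1-m$. This has probability at most $4n^2p_{m_1-m}\le CL^{d-1}b^{-m}=o(1)$. Hence $D(\theta b^{-m}W_n)\ge c$, and (7.4) gives the bound $e^{-cb^m}\le e^{-cL^2}$. ∎

For the remaining frequencies we use
$$J_n(k,t)=\mathbb E\big[e(kT^{(n)})e^{\mathrm itV^{(n)}}\big],\qquad k\in\mathbb Z,\ t\in\mathbb R.$$
Let $\Delta$ be the forward difference in $n$. Fix $j\ge1$ and let $0\le n\le N-j$. Call the indices $1,\dots,n$ *old* and those in $I=\{n+1,\dots,n+j\}$ *new*. For $S\subset I$, put
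$$\Phi_S=\exp\Big(\frac{\mathrm it}N\Big|\sum_{i\le N}X_i^S\Big|^2\Big),$$
where $X_i^S=Y_i$ if $i$ is old or belongs to $S$, and $X_i^S=Z_i$ otherwise.

Let $\Gamma$ range over the graphs on $\{1,\dots,n+j\}$ with no edge between two old vertices. Let $I_0$ and $I_1$ be the sets of new vertices of degree $0$ and $1$. Put $\tau=3|I_0|+|I_1|$, and let $a$ be the number of non-isolated old vertices. Finally, put
$$w_\Gamma=\prod_{\mathsf e\in\Gamma}\big(e(kK_{\mathsf e})-\hat\Pi(k)\big),\qquad A_\Gamma=\sum_{I\setminus I_0\subset S\subset I}(-1)^{j-|S|}\,\mathbb E[e(kT_n)w_\Gamma\Phi_S].$$

**Lemma 7.5.** *Uniformly in $n$, $k$, $t$ and $\Gamma$,*
$$\Delta^jJ_n(k,t)=\sum_\Gamma\hat\Pi(k)^{\binom N2-\binom n2-|\Gamma|}A_\Gamma,\tag{7.5}$$
$$|A_\Gamma|\le C(1+|t|)^{3j}(1+a)^{3j}N^{-\tau/2}\,\mathbb E|w_\Gamma|,\tag{7.6}$$
$$2f+\tau/2\ge4j/3+a.\tag{7.7}$$
*If $k\in b^{m_1}\mathbb Z$ and $|t|\le L^{2d+6}$, then $|\Delta^jJ_n(k,t)|\le L^CN^{-4j/3}$.*

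*Proof.* We have $\Delta^jJ_n=\sum_{S\subset I}(-1)^{j-|S|}J_{n+|S|}$. By exchangeability, $J_{n+|S|}$ may be computed from the old points and those in $S$. For each pair of these points that meets $S$, write $e(kK_{\mathsf e})=\hat\Pi(k)+(e(kK_{\mathsf e})-\hat\Pi(k))$. Expanding the product gives (7.5).

To prove (7.6), replace $X_i^S$ by $\epsilon_iX_i^S$ for $i\in I_0\cup I_1$, where $\epsilon_i\in[0,1]$. This turns $A_\Gamma$ into a smooth function of the $\epsilon_i$, with two properties that hold identically in the other weights.

- For $i\in I_1$, it vanishes at $\epsilon_i=0$. Indeed, $\mathbf x_i$ then occurs only in one factor of $w_\Gamma$, and that factor integrates to zero.
- For $i\in I_0$, it vanishes at $\epsilon_i=0$ together with its first two $\epsilon_i$-derivatives. Indeed, the terms $S\not\ni i$ and $S\cup\{i\}$ cancel, because $Y_i$ and $Z_i$ are independent of the rest and have the same first two moments.

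Taylor's formula in each variable gives
$$|A_\Gamma|\le\sup_\epsilon\Big|\prod_{i\in I_0}\partial_i^3\prod_{i\in I_1}\partial_i\,A_\Gamma(\epsilon)\Big|.$$
Each derivative contributes a factor $N^{-1/2}$ and a direction $X_i^S$. The $\tau$-th derivative of $v\mapsto e^{\mathrm it|v|^2}$ has norm at most $C(1+|t|)^\tau(1+|v|)^\tau$.

Condition on the $j$ new points and the $a$ non-isolated old points, which determine $w_\Gamma$. The argument $v$ is then a vector of norm at most $j+a$, plus $N^{-1/2}$ times a sum of at most $N$ independent centered vectors with bounded moments. This second part has bounded moments of each fixed order, by the Marcinkiewicz–Zygmund inequality in Hilbert space. Hölder's inequality and $\tau\le3j$ give (7.6).

It suffices to check (7.7) on a component with $j'\ge1$ new vertices, $a'$ old vertices and contribution $\tau'$ to $\tau$. Its spanning trees have $j'+a'-1$ edges, so we need $2j'/3+a'+\tau'/2\ge2$. This is clear if $j'+a'\ge3$. For a single edge it follows from $\tau'=j'$, and for an isolated vertex from $\tau'=3$.

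Now let $k\in b^{m_1}\mathbb Z$ and $p=p_{m_1}$. Each factor of $w_\Gamma$ has modulus at most $2$ and expected modulus at most $4p$. So $\mathbb E|w_\Gamma|\le2^{j^2+ja}(4p)^f$. There are at most $N^a2^{j^2+ja}$ graphs with a given $a$.

If $a\le2j$, then $f\le3j$, and (7.2), (7.6) and (7.7) bound the contribution to (7.5) by $L^CN^{-4j/3}$. For $a>2j$, we use $f\ge a$ and bound the contribution by $L^C\sum_{a>2j}(CNp)^a=O(L^CN^{-2j})$. ∎

*Proof of Theorem 3.1.* (i) Since $\nu_n=\mathbb E[\gamma_n,\delta_{T^{(n)}}]$, Lemma 7.3 gives
$$\hat\nu_n(\theta)=\sum_{k\in\mathbb Z}e((\theta-k)y_0)J_n(k,t_k).\tag{7.8}$$

*Step 1: the individual terms.* We have $B_0=[G',\Pi^{*\binom N2}]$, which has bounded norm. For $j\ge1$, apply Lemma 7.5 with $n=0$. Then $A_\Gamma=\mathbb E[w_\Gamma\Psi_\Gamma(1/N,t)]$, where
$$\Psi_\Gamma=\sum_{I\setminus I_0\subset S\subset I}(-1)^{j-|S|}\Psi_S.$$
For fixed $k$ and $t$, the smooth function $z\mapsto\mathbb E[w_\Gamma\Psi_\Gamma(z,t)]$ does not depend on $N$. By (7.6), it is $O(z^{\tau/2})$ along $z=1/N$. Its Taylor coefficients at $0$ of order below $\lceil\tau/2\rceil$ therefore vanish.

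We may thus replace $\Psi_\Gamma$ in $A_\Gamma$ by the corresponding Taylor remainder. By Lemma 7.2, this remainder equals $N^{-\lceil\tau/2\rceil}\hat\gamma_\Gamma(t)$, where the random function $\gamma_\Gamma$ does not depend on $k$ and lies in a fixed bounded subset of $\mathcal S$. Formula (7.5) becomes
$$\Delta^jJ_0(k,t)=\sum_\Gamma N^{-\lceil\tau/2\rceil}\,\mathbb E[\hat\omega_\Gamma(k)\hat\gamma_\Gamma(t)].$$
By (7.8), Lemma 7.3 and uniqueness of Fourier transforms,
$$B_j=\binom Nj\sum_\Gamma N^{-\lceil\tau/2\rceil}\,\mathbb E[\gamma_\Gamma,\omega_\Gamma].\tag{7.9}$$
By (7.7), the integer $2f+\lceil\tau/2\rceil-j$ is at least $\lceil j/3\rceil$. Lemmas 7.1(b) and 7.3 give $\|B_j\|=O(N^{-\lceil j/3\rceil})$.

*Step 2: the Fourier transform of the remainder.* We claim that, for fixed $R\ge1$,
$$\sup_{\theta\in\mathbb R}\Big|\mathbb Ee(\theta T_N)-\sum_{j<R}\hat B_j(\theta)\Big|\le L^CN^{-R/3}.\tag{7.10}$$
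For $n<R$, Lemma 7.2 gives
$$|J_n(k,t)|\le C|\hat\Pi(k)|^{\binom N2-\binom n2}e^{-c\sqrt{|t|}}.$$
By Lemma 7.1(a) and (7.2), the terms of (7.8) with $k\notin b^{m_1}\mathbb Z$ or $|\theta-k|>L^{2d+5}/N$ sum to $O(e^{-cL^2})$. If no other term exists, Lemma 7.4 proves the bound at $\theta$.

Otherwise exactly one $k$ remains, and $\mathbb Ee(\theta T_N)=e((\theta-k)y_0)J_N(k,t_k)$ by (2.1). Newton's formula reads
$$J_N-\sum_{j<R}\binom Nj\Delta^jJ_0=\sum_{n=0}^{N-R}\binom{N-1-n}{R-1}\Delta^RJ_n.$$
The coefficients on the right sum to $\binom NR$. The last assertion of Lemma 7.5 now proves (7.10).

*Step 3: total variation.* Let $M$ be the least integer with $p_M\le N^{-4r-3}$. The set $\mathcal E=b^{-M}\mathbb Z\cap[-N^2,N^2]$ has at most $N^{4r+6}$ elements.

Each $T^{(n)}$, including $T_N$, has level above $M$ with probability at most $N^{-4r-1}$. Also $0\le T_N\le N^2$, and $|y|>N^2$ implies $|x|\ge cN$. By Lemmas 7.2 and 7.3, the law of $T_N$ and the measures $\nu_0,\dots,\nu_{3r}$ therefore give mass $O(N^{-4r-1})$ to $\mathbb A\setminus\mathcal E$. Since $\binom Nj\le N^{3r}$ for $j\le3r$, this set contributes $O(N^{-r-1})$ to the sum in (i).

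Each atom of a finite signed measure is bounded by the supremum of its Fourier transform. Taking $R=15r+24$ in (7.10), we obtain
$$\sum_{y\in\mathcal E}\Big|\mathbb P\{T_N=y\}-\sum_{j<R}B_j(y)\Big|\le L^CN^{-r-2}.$$
By Step 1, removing the terms with $3r<j<R$ costs $O(N^{-r-1})$. This proves (i).

(ii) Use (i) with $r=3$, and compute the distribution functions of $B_0,\dots,B_9$ by Lemma 7.3. Lemma 7.1(b), for the graph without edges, gives $\|\Omega_N\|_\infty\le Cb^{-m_*}\le CN^{-2}$. Thus $B_0$ contributes
$$G(x)+\frac\kappa NG'(x)\Omega_N(y)+O(N^{-4}).$$

For $j\ge1$ we use (7.9). The terms involving $s*\omega_\Gamma$ contribute $O(N^{-\lceil j/3\rceil-1}b^{-m_*})=O(N^{-4})$. Moreover, $\hat\omega_\Gamma(0)=0$ unless $\Gamma$ has no edges. What remains of $B_j$ is the integral up to $x$ of the function with Fourier transform $\binom NjH_j(1/N,t)$, where
$$H_j(z,t)=\sum_{S\subset\{1,\dots,j\}}(-1)^{j-|S|}\,\mathbb E\Psi_S(z,t).$$
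By Step 1, $H_j$ vanishes at $z=0$ to order at least $\lceil3j/2\rceil>j$. Lemma 7.2 and Taylor's formula give
$$\sum_{j=1}^9\binom{1/z}jH_j(z,\cdot)=z\psi_1+z^2\psi_2+z^3\psi_3+O(z^4)\quad\text{in }\mathcal S.\tag{7.11}$$
Since $H_j(z,0)=0$, we have $\psi_l(0)=0$. So there is $G_l\in\mathcal S$ whose derivative has Fourier transform $\psi_l$. Inverting and integrating (7.11) proves (ii).

(iii) The variable $T_N$ lies outside $b^{-m_*}\mathbb Z$ with probability at most $\binom N2p_{m_*}\le\frac14$. Its summands are pairwise independent and lie in $[0,1]$, so $\mathbb P\{|T_N-\mathbb ET_N|>N\}\le\frac18$. A set of at most $3Nb^{m_*}$ values thus carries probability at least $\frac12$. A continuous function misses every jump by at least half its size. Together with (ii), this gives
$$\begin{aligned}\frac1{12Nb^{m_*}}&\le\frac12\max_x\mathbb P\{V_N=x\}\le\inf_H\sup_x|\mathbb P\{V_N\le x\}-H(x)|\\&\le\sup_x|\mathbb P\{V_N\le x\}-E_N(x)|\le\frac CN\|\Omega_N\|_\infty+\frac C{N^4}\le\frac C{Nb^{m_*}}.\end{aligned}$$
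By (7.2), $N^{-1}b^{-m_*}\asymp N^{-3}L^{1-d}$, and $N^{-4}$ is of smaller order. All four assertions follow. ∎

*Proof of Theorem 4.1.* Theorem 3.1 shows that the limit exists and equals $\|G_1\|_\infty$. Only $j=1,2$ contribute to $\psi_1$ in (7.11), so
$$\psi_1=[z^2]H_1+\tfrac12[z^3]H_2,$$
where brackets denote Taylor coefficients. By (7.3),
$$H_j=\psi(\rho t)\sum_S(-1)^{j-|S|}\,\mathbb Ee^{zQ_\rho(v_S,v_S)/2},\qquad\rho=1-jz,\quad v_S=\sum_{i\le j}X_i^S.$$
When the exponential is expanded, all terms of degree at most two in some $X_i^S$ cancel. Gaussian terms of odd degree vanish as well. With $Q=Q_1$ and $Q_{il}=Q(Y_i,Y_l)$, we get
$$[z^2]H_1=\frac\psi8\big(\mathbb EQ_{11}^2-\mathbb EQ(Z,Z)^2\big),\qquad[z^3]H_2=\frac\psi{48}\,\mathbb E\big[8Q_{12}^3+12Q_{11}Q_{12}Q_{22}\big].$$

The quantity $\langle Y_i,\Sigma^mY_l\rangle$ is the $(m+1)$-fold iterate of the kernel $h$. Polynomial approximation on the spectrum therefore gives $Q_{il}=\sum_{\mathbf k}\zeta_{\mathbf k}\mathrm{wal}_{\mathbf k}(\mathbf x_i)\overline{\mathrm{wal}_{\mathbf k}(\mathbf x_l)}$. In particular, $Q_{11}=Q_{22}=\sum\zeta_{\mathbf k}$ and $\mathbb EQ_{12}=0$. Also $\mathbb EQ(Z,Z)^2=(\sum\zeta_{\mathbf k})^2+2\sum\zeta_{\mathbf k}^2$. Orthogonality of the Walsh functions yields (4.1).

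In the rest of the proof all constants are absolute. Put
$$\sigma^2=\mathbb Eh(\mathbf x_1,\mathbf x_2)^2=\sum\mu_{\mathbf k}^2,\qquad\beta_3=\frac{\mathbb Eh(\mathbf x_1,\mathbf x_2)^3}{\sigma^3}=\frac1{\sigma^3}\sum_{\mathbf k\oplus\mathbf k'\oplus\mathbf k''=\mathbf 0}\mu_{\mathbf k}\mu_{\mathbf k'}\mu_{\mathbf k''}\ge0.$$

If $b^d\ge9$, the largest weight has multiplicity $b^d-1\ge8$, so $\mu_{\mathbf k}^2\le\sigma^2/8$. Concavity of the logarithm then gives $|\psi(t)|\le(1+\sigma^2t^2/2)^{-2}$. For the finitely many other pairs $(b,d)$, the same bound holds up to a constant by Lemma 7.2. Since $|\zeta_{\mathbf k}|\le2|t|\mu_{\mathbf k}$,
$$\|G_1\|_\infty\le\frac1{2\pi}\int\frac{|\psi_1(t)|}{|t|}\,dt\le C(1+\beta_3).$$

For $0<v=\sigma t\le\delta$, we have $\zeta_{\mathbf k}=2\mathrm it\mu_{\mathbf k}(1+O(\delta))$ and $e^{-\mathrm it}\psi(t)=1+O(\delta^2)$. Hence
$$e^{-\mathrm it}\psi_1(t)=v^2(1+O(\delta))-\tfrac{2\mathrm i}3\beta_3v^3(1+O(\delta)).$$
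One leading term is real and the other imaginary, so they cannot cancel. Fix a small absolute $\delta$ and a nonzero smooth function $\chi\ge0$ with compact support in $(0,\delta)$. Then
$$c(1+\beta_3)\le\Big|\int\chi(v)e^{-\mathrm iv/\sigma}\psi_1(v/\sigma)\,dv\Big|=\Big|\int\hat\chi\Big(\frac{x-1}\sigma\Big)G_1'(x)\,dx\Big|\le\|\hat\chi'\|_1\|G_1\|_\infty.$$

It remains to estimate $\beta_3$. For one coordinate, $(b^2-1)u(g)=(b+1)(1-b^{-g})$ and $\mathbb Eb^{-lg}=b^l(b-1)/(b^{l+1}-1)$. The first three moments of $(b^2-1)u(g)$ are therefore $1$, $M_2$ and $M_3$, as in [17, Lemma 7.2]. Consequently
$$\beta_3=\frac{M_3^d-3M_2^d+2}{(M_2^d-1)^{3/2}}.$$
Since $M_2>2$, we have $\vartheta_b^d-3\le\beta_3\le2^{3/2}\vartheta_b^d$. Lyapunov's inequality gives $\vartheta_b\ge1$, so $1+\beta_3\asymp\vartheta_b^d$. ∎

*Proof of Corollary 5.1.* Let $U$ be uniform on $[0,1]$ and independent of the sample. The quantity $\mathbb P\{V_N<x\}+U\,\mathbb P\{V_N=x\}$, evaluated at $x=V_N$, is uniform on $[0,1]$. By Theorem 3.1(iii), it differs from $E_N(V_N)$ by at most $CN^{-3}L^{1-d}$. This gives the upper bound. Every function of $V_N$ has an atom of mass at least $cN^{-3}L^{1-d}$, which gives the lower bound. ∎
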